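\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\GN}{\mathrm{GN}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\sgn}{\operatorname{sign}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On sharpness, Jacobians and Lipschitz norms:\\ optimal exponents along gradient flow in rectifier networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Valmadre and Lucey explain progressive sharpening by an ansatz under which the loss sharpness controls the input-output Jacobian. We find the best exponents with which such control can hold, up to factors polynomial in width and sample size. Our setting is that of scalar-output, fully connected ReLU and leaky ReLU networks of depth $L\geq3$ with biases, trained on the square loss by gradient flow from a bounded initialisation. An elementary argument bounds the root-mean-square Jacobian over the sample by $O(\lambda)$ and the Lipschitz norm by $O(\lambda^{L/2})$, where $\lambda$ is the sharpness (for ReLU, its running maximum times width and sample size). Our main result is an exact trajectory attaining both exponents. With designed data and initialisation, and with width and sample size $O(\log K)$, it fits labels of Lipschitz constant at least $K$ while the sharpness never exceeds $O(K^{2/L})$. This bound holds for the full Hessian when the labels are small, and for the Gauss-Newton matrix also when they are of order one. Small-label variants sharpen while the Jacobian stays arbitrarily small at every training point, or, at depth $\log_2K$, keep the sharpness bounded throughout.
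\end{abstract}

\section{Introduction}

This paper asks how much a deep network has to sharpen in order to fit its data. The sharpness, or largest eigenvalue of the loss Hessian, typically grows during training \cite{cohen}. MacDonald, Valmadre and Lucey \cite{mvl} account for this in two steps. If nearby inputs carry different labels, then fitting them makes the model's Lipschitz norm large, and with it the input-output Jacobian on the sample, up to a local variation term. A large Jacobian should in turn make the loss sharp. The second step is their Ansatz 3.1, and they ask for conditions under which it becomes a theorem valid throughout training.

Linear networks suggest what to expect. With whitened inputs, a linear network of depth $L$ and slope $K$ has sharpness at least of order $K^{2-2/L}$ at a minimum \cite{mm,marion,fang}. We show that the worst-case law along gradient flow is quite different in rectifier networks. The exponent is $2/L$, and so falls with depth.

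We make four contributions, all for scalar outputs and the square loss.
\begin{enumerate}
\item In Section \ref{sec:theory} we record a quantitative form of the ansatz for gradient flow in leaky ReLU networks, with exponent $1$ for the root-mean-square empirical Jacobian and $L/2$ for the Lipschitz norm. It depends on the initial imbalance of the layers. For ReLU it also involves the width, the sample size, the initial output weights and the running maximum of the sharpness.
\item In Section \ref{sec:sharpening} we give our main result: for every $L\geq3$, explicit data and an explicit initialisation whose gradient flow attains both exponents. Neither exponent can be lowered, even at the price of a factor polynomial in width and sample size.
\item The same construction shows that the first step of the account in \cite{mvl} can fail on designed data. Gradient flow can fit steep data with small labels, and sharpen, while the Jacobian stays arbitrarily small on the whole sample.
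\item We show that two hypotheses of the bound are needed. Without control of the imbalance, our data have minima of bounded sharpness (Section \ref{sec:flat}). With $\tanh$ in place of a rectifier, gradient flow can make the Jacobian arbitrarily large at bounded sharpness (Appendix \ref{app:mediating}).
\end{enumerate}

\section{Related work}

\textbf{Sharpness and input sensitivity:} Ma and Ying \cite{maying} bound the empirical Jacobian at an interpolating minimum in terms of the Hessian trace and the norm of the first layer. They also remark that the conservation laws of gradient flow should keep that layer from growing alone. Related bounds appear in \cite{gamba,chen} and retain the weight norms. For univariate two-layer ReLU networks, \cite{mms} controls the learned function through the sharpness. Our Theorem \ref{thm:bound} combines the chain rule argument of \cite{maying}, the conservation law of Du, Hu and Lee \cite{du}, and the link between sharpness and output-layer norm used in \cite{wang}. We regard it as elementary. Our contribution is to show that its exponents are attained.

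\textbf{Sharpness forced by data:} For linear networks, the least sharpness of a minimum and the sharpness reached by gradient flow are studied in \cite{mm,marion,yoo}, and the former is computed exactly in \cite{fang}. The exponent $2-2/L$ occurs in all of these. Jacot \cite{jacot} obtains the same exponent for rectifier networks, in a lower bound on the tangent kernel at the ends of a segment along which the activation pattern is constant. Our steep pairs of points lie in different linear regions, and our sample sees the steep direction of the network only through sums that nearly or exactly cancel.

\textbf{Ingredients of the construction:} Mirrored pairs of neurons that pass a linear signal are used in \cite{balduzzi}, training with frozen activation patterns is analysed in \cite{saxe}, and nearly cancelling neurons with large weights appear in \cite{berner}. That sign matrices can be exponentially ill-conditioned is classical \cite{alonvu}. We know of no earlier use of such matrices to separate the growth of the weights from that of the sharpness along gradient flow.

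\section{Background and paper outline}

\subsection{Networks and gradient flow}

Fix $\alpha\in[0,1)$ and let
\[
\sigma(z)=\max(z,\alpha z)=\beta z+\gamma|z|,\qquad \beta=\tfrac{1+\alpha}{2},\quad\gamma=\tfrac{1-\alpha}{2}.
\]
A network of depth $L\geq2$ with parameters $\theta=(W_l,b_l)_{l=1}^L$ computes
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\in\RB^{d_l}\quad(l<L),\qquad f(x)=z_L\in\RB .
\]
The loss on data $(x_i,y_i)_{i=1}^N$ is $\ell(\theta)=\frac1{2N}\sum_i(f(x_i)-y_i)^2$, and all weights and biases are trained. Vector norms are Euclidean.

We call $\theta$ \emph{regular} if no hidden pre-activation vanishes at a training input. Regular parameters form a dense open set on which $\ell$ is smooth. A \emph{gradient flow trajectory} is an absolutely continuous curve with $\dot\theta\in-\partial\ell(\theta)$ almost everywhere, where $\partial\ell(\theta)$ is the convex hull of the limits of $\nabla\ell$ along regular parameters tending to $\theta$.

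\subsection{Sharpness, Jacobians and steepness}

At regular $\theta$, the \emph{sharpness} $\lambda(\theta)$ is the largest eigenvalue of $D^2\ell$, and $\lambda_\GN(\theta)$ is that of the Gauss-Newton matrix $G=\frac1N\sum_i\nabla_\theta f(x_i)\nabla_\theta f(x_i)^T$. The two matrices agree when $\ell=0$. At other parameters we take lower limits over regular ones. Along a trajectory, $\Lambda(t)=\sup_{s\leq t}\lambda(\theta(s))$.

With $Jf$ the input-output Jacobian, we write
\[
J_{\max}=\max_i\|Jf(x_i)\|,\qquad J_\rms=\Big(\frac1N\sum_i\|Jf(x_i)\|^2\Big)^{1/2}.
\]
The \emph{steepness} of the data is $\max_{x_i\neq x_j}|y_i-y_j|/\|x_i-x_j\|$. This is the quantity that drives sharpening in \cite[Theorem 5.1]{mvl}. The next section bounds it, and $J_\rms$, in terms of the sharpness, and the following two show how far those bounds can be improved. Appendix \ref{app:proofs} contains the proofs.

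\section{General theory}\label{sec:theory}

One obstacle to the ansatz noted in \cite{mvl} is that the Gauss-Newton matrix does not see the Jacobian of the first layer. It does see the last layer, however, and gradient flow ties every layer to the last.

\begin{definition}
The \textbf{imbalance} of $\theta$ is
\[
\Delta(\theta)=\max_{1\leq l\leq L}\Big(\|W_l\|_F^2+\sum_{j=l}^{L-1}\|b_j\|^2-\|W_L\|_F^2\Big)\geq0 .
\]
\end{definition}

\begin{theorem}\label{thm:bound}
Along any gradient flow trajectory, for any widths and any data, $\Delta$ is constant. Put
\[
\rho(t)=\begin{cases}\Delta+\alpha^{-2}\lambda(\theta(t))&\text{if }\alpha>0,\\ \Delta+\|W_L(0)\|_F^2+d_{L-1}N\,\Lambda(t)&\text{if }\alpha=0.\end{cases}
\]
Then at every time $t$,
\begin{equation}\label{eq:bound}
\|f\|_\Lip\leq\rho(t)^{L/2}\qquad\text{and, if $\theta(t)$ is regular,}\qquad J_\rms^2\leq\lambda(\theta(t))\,\rho(t).
\end{equation}
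The same holds with $\lambda_\GN$ in place of $\lambda$ throughout. For $\alpha>0$, \eqref{eq:bound} holds at any parameter $\theta$, with $\Delta=\Delta(\theta)$.
\end{theorem}

In particular, a leaky ReLU network that interpolates data of steepness at least $K$ satisfies
\begin{equation}\label{eq:forced}
\lambda\geq\alpha^2\big(K^{2/L}-\Delta\big).
\end{equation}
The proof of \eqref{eq:bound} looks wasteful. It bounds the Lipschitz norm by a product of Frobenius norms, and it ignores all curvature coming from the lower layers. If all $L$ layers have gain $K^{1/L}$, one expects back-propagation to reach the first of them amplified by $K^{1-1/L}$, which would give the linear exponent. We now show that gradient flow can avoid this amplification altogether.

\section{Progressive sharpening}\label{sec:sharpening}

From here on, $C$ denotes a constant depending only on $\alpha$.

\begin{theorem}\label{thm:main}
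Let $\alpha\in[0,1)$, $L\geq3$, $K\geq1$, $n\geq2$ and $0<\mu\leq\gamma$. There exist
\begin{itemize}
\item a dataset of $8n+4$ points in $\RB^{2n+1}$, with $\|x_i\|\leq2$, $\max_i|y_i|=\mu$ and steepness at least $K$, and
\item a network of depth $L$ and width at most $8n$, initialised with $\|W_l(0)\|_F<2$ for all $l$,
\end{itemize}
for which gradient flow stays regular and converges to a regular $\theta(\infty)$ of zero loss. This trajectory has the following properties.
\begin{enumerate}
\item[(i)] $J_{\max}\leq\max(8\cdot2^{-n}K,\,2\mu)$ at all times, and $J_\rms\geq2^{-n}K$ at $\theta(\infty)$.
\item[(ii)] $\lambda(\theta(\infty))\geq\frac14K^{2/L}$.
\item[(iii)] If $\mu\leq\mu_0$, where $\mu_0=\mu_0(\alpha,L,K,n)>0$, then $\Delta<1$, $\lambda(\theta(0))\leq C(1+L4^{-n})$, and
\begin{equation}\label{eq:main}
\sup_{t\geq0}\lambda(\theta(t))\leq C\big(K^{2/L}+L\,4^{-n}K^{2-2/L}\big).
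\end{equation}
\item[(iv)] For every $\mu\leq\gamma$, one has $\Delta\leq37L$, and the two sharpness bounds of (iii) hold for $\lambda_\GN$ with $CL$ in place of $C$.
\end{enumerate}
\end{theorem}

The second term of \eqref{eq:main} is the linear law. It is divided by four each time eight neurons and eight data points are added, until only the first term is left.

\begin{corollary}\label{cor:optimal}
Fix $\alpha\in[0,1)$ and $L\geq3$. Consider all gradient flow trajectories with $\|x_i\|\leq2$, $|y_i|\leq1$, $\Delta<1$ and $\|W_l(0)\|_F<2$, and let $D$ be the maximum of $N$, the input dimension and the widths. Whatever the constants $C'$ and $r$, each of the bounds
\[
\|f\|_\Lip\leq C'D^r\Lambda(t)^p\quad(p<L/2),\qquad\qquad J_\rms\leq C'D^r\Lambda(t)^p\quad(p<1)
\]
fails on some such trajectory. Each fails, moreover, for a nonempty open set of initialisations on some fixed dataset.
\end{corollary}

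\textbf{The mechanism:} The network carries two scalar signals, with gains $w$ and $v$ per layer. The last hidden layer splits the first signal among its neurons in proportions $u_k^2$. Most training points switch these neurons so that their contributions add up to $\sum_kS_{gk}u_k^2=q\approx2^{-n}$, where $S$ is a sign matrix. To fit a slope of order $qK$ at those points, the flow must raise $w^L$ to order $K$, but the same factor $q$ damps everything that is back-propagated to the lower layers. The matrix $S$ is chosen so that the gradient preserves the proportions $u_k^2$ exactly. The gain $v$ starts very small and grows only after $w$ has. It then fits four points with XOR labels at the corners of a thin rectangle. At those points the first signal only decides which neurons are on, and its contribution to the output cancels.

\textbf{Sharpening without Jacobian growth:} Given $\eta>0$, take $2^n\geq\max(4,\,8K/\eta,\,\sqrt L)$ and then $\mu\leq\min(\mu_0,\eta/2)$. The sharpness starts below a constant and ends above $K^{2/L}/4$, the data have steepness at least $K$, and yet $J_{\max}\leq\eta$ at all times. So steep data need not raise the empirical Jacobian, even under plain gradient flow. For these data, an inequality of the form \cite[Theorem 5.1]{mvl} can hold only through its local variation term. With $\mu=\gamma$ and $2^n\geq8K$, one still has $J_{\max}\leq1$ throughout.

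\textbf{The effect of depth:} Take $2^n\geq K\sqrt L$ and $\mu\leq\mu_0$. Then \eqref{eq:main} is at most $CK^{2/L}$. For leaky ReLU and $K^{2/L}\geq2$, this matches \eqref{eq:forced} up to a factor depending on $\alpha$ alone. If instead $L\geq\log_2K$, it is bounded independently of $K$ and $L$. At that depth, steepness by itself forces no unbounded sharpening.

\section{Flat minima and generalisation}\label{sec:flat}

The lower bounds for linear networks in \cite{mm,marion,fang} apply to every global minimum. The bound \eqref{eq:forced} says something only about minima of moderate imbalance, and this restriction cannot be removed.

\begin{proposition}\label{prop:flat}
In Theorem \ref{thm:main}, let $2^n\geq K\sqrt L$ and $\mu\leq\mu_0$. Then the loss has a regular global minimum of sharpness at most $C$.
\end{proposition}

For $\alpha>0$, every zero-loss point that gradient flow reaches on these data from an initialisation with $\Delta<1$ has sharpness at least $\alpha^2(K^{2/L}-1)$. Here, then, sharpening comes from the conservation law, and flat minima exist which the flow cannot reach.

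Theorem \ref{thm:bound} also removes the local variation term from the generalisation bound \cite[Theorem 6.1]{mvl}, for models trained by gradient flow. Suppose that every point in the support of the data distribution lies within $r_N$ of the sample, and that $f$ agrees on the sample with a Lipschitz target $f^*$. Comparing each point with its nearest sample point gives
\[
\EB|f(x)-f^*(x)|\leq r_N\big(\|f^*\|_\Lip+\rho^{L/2}\big).
\]
Corollary \ref{cor:optimal} shows that a better estimate of $\|f\|_\Lip$ cannot lower the exponent here. We do not claim that it is optimal for the test error itself.

\section{Discussion}

Our examples are worst cases. The data are designed and far from whitened, and the initialisation is symmetric. Open sets of initialisations follow the trajectory for any finite time, but we prove nothing about typical random initialisations or i.i.d.\ samples. Additional assumptions of that kind may well permit better exponents.

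Three narrower questions remain. Our width grows like $\log K$, and we do not know the optimal exponents for a fixed architecture and sample size. For labels of order one, we control the Gauss-Newton matrix along the whole trajectory but the full Hessian only at its limit. Finally, we do not treat the cross-entropy cost.

\section{Conclusion}

For gradient flow on the square loss in rectifier networks of depth $L\geq3$ and bounded initialisation, the ansatz of \cite{mvl} holds with exponent $1$ for the empirical Jacobian and $L/2$ for the Lipschitz norm. No bound polynomial in width and sample size does better. In the extremal examples, the sharpness follows the norm of the layers whether or not the Jacobian on the sample grows.

\appendix

\section{Proofs}\label{app:proofs}

At a regular parameter and a training input, let $\delta_l=\partial f/\partial z_l$. Thus $\delta_L=1$ and
\[
\delta_l=\sigma'(z_l)\odot W_{l+1}^T\delta_{l+1},\qquad\nabla_{b_l}f=\delta_l,\qquad\nabla_{W_l}f=\delta_lh_{l-1}^T,\qquad Jf=\delta_1^TW_1 .
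\]
Since $f$ is locally affine in $b_l$, the diagonal blocks of $D^2\ell$ and of $G$ belonging to $b_l$ both equal $G_l=\frac1N\sum_i\delta_l(x_i)\delta_l(x_i)^T$. Hence
\begin{equation}\label{eq:block}
\min(\lambda,\lambda_\GN)\geq\lambda_{\max}(G_l)\qquad(1\leq l\leq L).
\end{equation}
In particular, $l=L$ gives $\lambda\geq1$.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
As $\sigma'(z)z=\sigma(z)$, for $l<L$ we have
\[
\langle W_l,\nabla_{W_l}f\rangle+\langle b_l,\nabla_{b_l}f\rangle=\delta_l^Tz_l=\delta_{l+1}^TW_{l+1}h_l=\langle W_{l+1},\nabla_{W_{l+1}}f\rangle .
\]
The identity passes to $\nabla\ell$, and then to limits and convex combinations. So $\|W_l\|_F^2+\|b_l\|^2-\|W_{l+1}\|_F^2$ is conserved, as in \cite{du}. Summing over layers shows that $\Delta$ is conserved. By definition, $\|W_l\|_F^2\leq\Delta+\|W_L\|_F^2$ for every $l$.

Write $W_L=(a_k)_k$. Suppose that $\alpha>0$ and $W_L\neq0$. At a regular parameter, $W_L\delta_{L-1}=\sum_ka_k^2\sigma'(z_{L-1,k})\geq\alpha\|W_L\|_F^2$ for every input. Testing $G_{L-1}$ on $W_L^T$ gives $\lambda\geq\alpha^2\|W_L\|_F^2$. This extends to all parameters on taking lower limits.

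Suppose that $\alpha=0$. If $h_{L-1,k}(x_i)>0$ for some $i$, the same is true at nearby regular parameters, where $(G_{L-1})_{kk}\geq a_k^2/N$. Hence $a_k^2\leq N\lambda$. If there is no such $i$, then $\dot a_k=-\frac1N\sum_i(f(x_i)-y_i)h_{L-1,k}(x_i)=0$. So $\dot a_k=0$ at almost every time $s\leq t$ for which $a_k(s)^2>N\Lambda(t)$. It follows that $a_k(t)^2\leq\max(a_k(0)^2,N\Lambda(t))$, and we sum over $k$.

In both cases $\|W_l\|_F^2\leq\rho$ for all $l$. Since $\sigma$ is $1$-Lipschitz, $\|f\|_\Lip\leq\rho^{L/2}$. Also $J_\rms^2=\operatorname{tr}(W_1^TG_1W_1)\leq\lambda\rho$. We used $\lambda$ only through \eqref{eq:block}, so the proof applies equally to $\lambda_\GN$.
\end{proof}

\subsection{The construction}

Theorem \ref{thm:main} rests on a sign matrix whose rows and columns all have the same exponentially small weighted average. Put $m=2n$ and $q=1/(2^n-1)$, so that $q\leq\frac13$ and $2^{-n}\leq q\leq\frac43\,2^{-n}$.

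\begin{lemma}\label{lem:sign}
There are $S\in\{\pm1\}^{m\times m}$, a unit vector $u\in\RB^m$ with positive entries, and a probability vector $p\in\RB^m$ with positive entries, such that
\[
\sum_kS_{gk}u_k^2=q\quad\text{for every }g,\qquad\qquad\sum_gp_gS_{gk}=q\quad\text{for every }k.
\]
\end{lemma}

\begin{proof}
Index rows by $g=(i,\varsigma)$ and columns by $k=(j,\varsigma')$, with $0\leq i,j<n$ and $\varsigma,\varsigma'=\pm1$. Set
\[
S_{gk}=\begin{cases}-1&j<i,\\+1&j=i,\\\varsigma\varsigma'&j>i,\end{cases}\qquad u_k^2=q\,2^{j-1},\qquad p_g=q\,2^{n-2-i}.
\]
Both $(u_k^2)$ and $(p_g)$ sum to $1$. The entries with $j>i$ cancel in pairs in each of the two sums. What remains is $q(2^i-\sum_{j<i}2^j)=q$ in the first and $q(2^{n-1-j}-\sum_{i>j}2^{n-1-i})=q$ in the second.
\end{proof}

Define $\xi_g\in\RB^m$ by $\xi_{gk}=u_k(S_{gk}-q)$. Then
\begin{equation}\label{eq:xi}
\xi_g\perp u,\qquad\|\xi_g\|^2=1-q^2,\qquad\sgn\xi_{gk}=S_{gk},\qquad\tfrac23u_k\leq|\xi_{gk}|\leq\tfrac43u_k .
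\end{equation}
We use the constants
\[
R=\Big(\frac{2K}{\gamma}\Big)^{1/L}>1,\quad\nu=\Big(\frac\mu\gamma\Big)^{1/(L-1)}\leq1,\quad\kappa=\frac{\nu}{\sqrt m},\quad\tau=\frac{\gamma\kappa^{L-1}}{8K}\leq\frac{\mu}{8K},\quad\tau_g=\tau\sqrt{p_g}.
\]

\textbf{The data:} Inputs are written $x=(s,\xi)\in\RB\times\RB^m$. They come in $m+1$ quadruples, each indexed by signs $\epsilon_1,\epsilon_2=\pm1$:
\[
\begin{array}{lll}
\text{steep quadruple:}&x=(\epsilon_1\mu/K,\ \epsilon_2u),&y=\epsilon_1\epsilon_2\,\mu,\\[2pt]
\text{auxiliary quadruple }g:&x=(\epsilon_1\tau_g,\ \epsilon_2\xi_g),&y=\epsilon_1\epsilon_2\,4qK\tau_g .
\end{array}
\]
Two of the auxiliary quadruples coincide and are counted with multiplicity. Thus $N=8n+4$, $\|x_i\|\leq2$ and $\max_i|y_i|=\mu$. Changing $\epsilon_1$ in the steep quadruple shows that the steepness is at least $K$.

\textbf{The parameters:} Let $\phi=(1,0)$ and $\psi=(0,u)$ in $\RB\times\RB^m$. For scalars $w,v$, define
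\[
A=w\,\phi\phi^T+v\,\psi\psi^T+\kappa\,(I-\phi\phi^T-\psi\psi^T).
\]
The first $L-2$ hidden layers have width $2(m+1)$. The last has $4m$ neurons, indexed by $(k,e,o)$ with $e,o=\pm1$. Define linear isometries $E,M$ into these layers, and a unit vector $\omega\in\RB^{4m}$, by
\[
Ex=\tfrac1{\sqrt2}(x,-x),\qquad M(s,\xi)_{k,e,o}=\tfrac e2(u_ks+o\,\xi_k),\qquad\omega_{k,e,o}=\tfrac12\,o\,u_k .
\]
Put $U_0=I$, $U_l=E$ for $1\leq l\leq L-2$, and $U_{L-1}=M$. Let $\theta(w,v,a)$ be the parameter with
\[
W_l=U_lAU_{l-1}^T\quad(l<L),\qquad W_L=a\,\omega^T,\qquad b_l=3\nu^l(1,u,1,u)\quad(l\leq L-2),\qquad b_{L-1}=b_L=0 .
\]
Note that $E^Tb_l=0$ and $\|b_l\|^2=36\nu^{2l}$ for $l\leq L-2$. Call $(w,v,a)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
a>0,\qquad w\geq1,\qquad w^{L-1}\leq4K/\gamma,\qquad0<v\leq\nu,\qquad v^{L-1}<w^{L-1}\mu/K .
\end{equation}
Finally, put
\[
r_v=\gamma av^{L-1}-\mu,\qquad r_w=\gamma q\,(aw^{L-1}-2R^L),\qquad B=\sum_{j=0}^{L-2}\nu^{2j}.
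\]

\begin{lemma}\label{lem:family}
Let $(w,v,a)$ be admissible. Then $\theta(w,v,a)$ is regular, and:
\begin{enumerate}
\item[(a)] On the steep quadruple the residual $f(x)-y$ is $\epsilon_1\epsilon_2r_v$ and $\|Jf\|=\gamma av^{L-1}$. On auxiliary quadruple $g$ the residual is $\epsilon_1\epsilon_2\tau_gr_w$ and $\|Jf\|=\gamma qaw^{L-1}$. In particular $\ell=\frac2N(r_v^2+\tau^2r_w^2)$.
\item[(b)] All bias gradients of $\ell$ vanish, and
\begin{align*}
\nabla_{W_l}\ell&=\frac{4\gamma a}{N}\,U_l\big(\tau^2q\,r_ww^{L-2}\,\phi\phi^T+r_vv^{L-2}\,\psi\psi^T\big)U_{l-1}^T\qquad(l<L),\\
\nabla_{W_L}\ell&=\frac{4\gamma}{N}\big(\tau^2q\,r_ww^{L-1}+r_vv^{L-1}\big)\,\omega^T .
\end{align*}
\item[(c)] $\min(\lambda,\lambda_\GN)\geq\beta^2a^2$, and $\lambda_\GN\leq18+54\big(Ba^2+L(\gamma qaw^{L-2})^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Forward pass.} For a training input and $0\leq l\leq L-1$, the first coordinate of $A^lx$ has modulus at most $w^{L-1}\mu/K\leq4\nu^{L-1}\leq4\nu^l$. The remaining coordinates form the vector $\epsilon_2v^lu$ or $\epsilon_2\kappa^l\xi_g$, whose $k$th entry has modulus at most $\frac43\nu^lu_k$. Since $4/\sqrt2<3$, every entry of $b_l+EA^lx$ is positive for $1\leq l\leq L-2$. By induction,
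\begin{equation}\label{eq:forward}
h_l=z_l=b_l+EA^lx\quad(1\leq l\leq L-2),\qquad z_{L-1}=MA^{L-1}x .
\end{equation}
The $(k,e,o)$ entry of $z_{L-1}$ is
\begin{equation}\label{eq:last}
\tfrac e2u_k\big(\epsilon_1w^{L-1}\mu/K+o\,\epsilon_2v^{L-1}\big)\quad\text{(steep)},\qquad\tfrac e2\big(\epsilon_1u_kw^{L-1}\tau_g+o\,\epsilon_2\kappa^{L-1}\xi_{gk}\big)\quad\text{(auxiliary)}.
\end{equation}
In the steep case the first summand dominates by \eqref{eq:adm}, so the sign is $e\epsilon_1$. In the auxiliary case $w^{L-1}\tau_g\leq\frac12\kappa^{L-1}$, so the second dominates by \eqref{eq:xi}, and the sign is $eo\epsilon_2S_{gk}$. Thus $\theta$ is regular.

\emph{Backward pass.} Define $\chi_g\in\RB^{4m}$ by $(\chi_g)_{k,e,o}=\frac12eu_kS_{gk}$. Summing over $e,o$ and using Lemma \ref{lem:sign},
\begin{equation}\label{eq:ident}
M^T\omega=0,\qquad\omega^T\chi_g=0,\qquad M^T\chi_g=q\phi,\qquad\sum_gp_g\chi_g=qM\phi .
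\end{equation}
From $\sigma'=\beta+\gamma\sgn$ and the signs just found,
\begin{equation}\label{eq:top}
\delta_{L-1}=\beta a\omega+\epsilon_1\gamma aM\psi\quad\text{(steep)},\qquad\delta_{L-1}=\beta a\omega+\epsilon_2\gamma a\chi_g\quad\text{(auxiliary)}.
\end{equation}
Write $\delta_0=Jf^T$. For $0\leq l\leq L-2$ we have $\delta_l=U_lA^{L-1-l}M^T\delta_{L-1}$, that is,
\begin{equation}\label{eq:back}
\delta_l=\epsilon_1\gamma av^{L-1-l}\,U_l\psi\quad\text{(steep)},\qquad\delta_l=\epsilon_2\gamma qaw^{L-1-l}\,U_l\phi\quad\text{(auxiliary)}.
\end{equation}
Now $f(x)=\delta_{L-1}^Tz_{L-1}=\delta_0^Tx$ and $2\gamma R^L=4K$, which proves (a).

\emph{Gradients.} On each quadruple the residual is a multiple of $\epsilon_1\epsilon_2$. Summing over the quadruple therefore extracts four times the coefficient of $\epsilon_1\epsilon_2$ in $\nabla_\theta f$, viewed as a multilinear function of the two signs. Each $\delta_l$ depends on at most one sign, so the bias gradients vanish.

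Let $l<L$. By \eqref{eq:forward}, $h_{l-1}$ is affine in $(\epsilon_1,\epsilon_2)$. On the steep quadruple, $\delta_l$ has $\epsilon_1$-coefficient $\gamma av^{L-1-l}U_l\psi$, and $h_{l-1}$ has $\epsilon_2$-coefficient $v^{l-1}U_{l-1}\psi$. This gives the $\psi\psi^T$ term. On auxiliary quadruple $g$, the vector $h_{l-1}$ has $\epsilon_1$-coefficient $\tau_gw^{l-1}U_{l-1}\phi$, and the residual supplies a second factor $\tau_g$. As $\tau_g^2=\tau^2p_g$, we need the $p$-average of the $\epsilon_2$-coefficients of $\delta_l$. This is $\gamma qaw^{L-1-l}U_l\phi$, by \eqref{eq:back} if $l\leq L-2$ and by \eqref{eq:ident} if $l=L-1$. This gives the $\phi\phi^T$ term.

For $W_L$, write $h_{L-1}=\beta z_{L-1}+\gamma|z_{L-1}|$. By \eqref{eq:last}, the $\epsilon_1\epsilon_2$-coefficient of its $(k,e,o)$ entry is $\gamma v^{L-1}\omega_{k,e,o}$ on the steep quadruple and $\gamma\tau_gw^{L-1}S_{gk}\omega_{k,e,o}$ on auxiliary quadruple $g$. Since $\sum_g\tau_g^2S_{gk}=\tau^2q$, this proves (b).

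\emph{Curvature.} By \eqref{eq:ident} and \eqref{eq:top}, $\omega^T\delta_{L-1}=\beta a$ at every training input, and \eqref{eq:block} gives the lower bound. For the upper bound, $\lambda_\GN\leq\max_i\|\nabla_\theta f(x_i)\|^2$, where
\[
\|\nabla_\theta f\|^2=1+\|h_{L-1}\|^2+\sum_{l=1}^{L-1}\|\delta_l\|^2\big(1+\|h_{l-1}\|^2\big).
\]
We have $\|A^lx\|^2\leq17$ for $0\leq l\leq L-1$. Hence $\|h_{L-1}\|^2\leq17$ and $\|h_l\|^2\leq53$ for $l\leq L-2$. Also $\|\delta_{L-1}\|\leq a$, and for $1\leq l\leq L-2$, \eqref{eq:back} bounds $\|\delta_l\|$ by $a\nu^{L-1-l}$ or by $\gamma qaw^{L-2}$. This proves (c).
\end{proof}

\subsection{The trajectory}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:family}(b), $\nabla\ell$ is tangent to the family $\theta(w,v,a)$. After rescaling time by $4\gamma/N$, an admissible curve $(w,v,a)$ gives a gradient flow trajectory if
\begin{equation}\label{eq:ode}
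\dot w=\gamma\tau^2q^2\,aw^{L-2}\big(2R^L-aw^{L-1}\big),\qquad\dot v=av^{L-2}\big(\mu-\gamma av^{L-1}\big),\qquad a\dot a=w\dot w+v\dot v .
\end{equation}
Such a trajectory is regular, and hence is the only one with its initial value. We take $a=\sqrt{w^2+v^2}$, which solves the third equation. We start from $w=1$ and $v=v_0$, where $v_0>0$ is so small that
\begin{equation}\label{eq:v0}
\big(v_0e^{RT}\big)^{L-1}<\min\Big(\frac\mu K,\frac{\mu}{2\gamma R}\Big),\qquad T:=\frac{2}{\gamma\tau^2q^2}.
\end{equation}

\emph{An invariant rectangle.} Let $\Omega=[1,2^{1/L}R]\times[v_0,\nu]$. On $\Omega$ we have $w<a\leq\sqrt2\,w\leq2R$, using $L\geq3$. The vector field points inwards on all four sides:
\begin{itemize}
\item at $w=1$, one has $aw^{L-1}\leq\sqrt2<2R^L$;
\item at $w=2^{1/L}R$, one has $aw^{L-1}>2R^L$;
\item at $v=v_0$, one has $\gamma av^{L-1}<\mu$ by \eqref{eq:v0};
\item at $v=\nu$, one has $\gamma av^{L-1}=a\mu>\mu$.
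\end{itemize}
So the solution exists for all time and stays in $\Omega$. There $w^{L-1}\leq2R^L=4K/\gamma$, so all conditions in \eqref{eq:adm} hold except possibly the last.

\emph{The gain $w$ grows before $v$ does.} If $w\leq R$, then $aw^{L-1}\leq\sqrt2R^L$, and so $\dot w\geq\frac12\gamma\tau^2q^2R=R/T$. Hence $w\geq R$ for all $t\geq T$. On the other hand $\dot v\leq a\mu v^{L-2}\leq Rv$, because $L\geq3$, $v\leq1$ and $\mu\leq\frac12$. Thus for $t\leq T$, \eqref{eq:v0} gives $v^{L-1}<\mu/K\leq w^{L-1}\mu/K$, as well as $v^{L-1}<\mu/(\gamma R)$.

For $t\geq T$ we have $a>R$, so $\dot v<0$ whenever $v^{L-1}\geq\mu/(\gamma R)$. Therefore
\begin{equation}\label{eq:late}
v^{L-1}\leq\frac{\mu}{\gamma R}\quad\text{for all }t,\qquad\qquad\frac{w^{L-1}\mu}{K}\geq\frac{R^{L-1}\mu}{K}=\frac{2\mu}{\gamma R}\quad\text{for }t\geq T .
\end{equation}
The solution and its limit points are thus admissible.

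\emph{Convergence.} On $\Omega$, the quantities $a,w,v$ are bounded above and away from zero. By Lemma \ref{lem:family}(a) and (b), $\|\nabla\ell\|^2$ is therefore bounded above and below by positive multiples of $\ell$. So $\ell$ and $\|\dot\theta\|$ decay exponentially, and $\theta(t)$ converges to a regular point of zero loss.

\emph{Parts (i) and (ii).} On the steep quadruple, $\|Jf\|=\gamma av^{L-1}\leq2\mu$ by \eqref{eq:late}. On the others,
\[
\|Jf\|=\gamma qaw^{L-1}\leq2\sqrt2\,\gamma qR^L=4\sqrt2\,qK\leq8\cdot2^{-n}K .
\]
In the limit $r_w=0$, so $\|Jf\|=4qK$ on $8n$ of the $8n+4$ points. This proves (i). Also $a\geq R\geq K^{1/L}$ in the limit and $\beta\geq\frac12$, so Lemma \ref{lem:family}(c) proves (ii).

\emph{Part (iv).} For $l<L$, $\|W_l\|_F^2=w^2+v^2+(m-1)\kappa^2\leq a^2+\nu^2$, while $\|W_L\|_F^2=a^2$. At time zero, all these are at most $3$. Adding the biases gives $\Delta\leq37\nu^2B\leq37L$.

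On $\Omega$ we have $a\leq2R\leq CK^{1/L}$ and $\gamma qaw^{L-2}\leq4\gamma qR^{L-1}=8qK/R\leq8qK^{1-1/L}$. At time zero, $a\leq\sqrt2$ and $w=1$. Lemma \ref{lem:family}(c) now gives
\begin{equation}\label{eq:gn}
\lambda_\GN(\theta(t))\leq C\big(BK^{2/L}+L4^{-n}K^{2-2/L}\big),\qquad\lambda_\GN(\theta(0))\leq C\big(B+L4^{-n}\big).
\end{equation}
Since $B\leq L$, this proves (iv).

\emph{Part (iii).} Choose $\mu_0\leq\gamma$ so that $\nu\leq\frac18$ for $\mu\leq\mu_0$. Then $B\leq\frac43$ and $\Delta<1$. It remains to compare $D^2\ell$ with $G$, using
\[
D^2\ell-G=\frac1N\sum_i\big(f(x_i)-y_i\big)\,D^2_\theta f(x_i).
\]
The estimates for part (i) give $|r_v|\leq\mu$ and $\tau_g|r_w|\leq4qK\tau\leq\mu$. Near a regular parameter, $f(x_i)$ is one of finitely many polynomials in $(\theta,x_i)$. Moreover $\|\theta(t)\|$ and $\|x_i\|$ are bounded in terms of $\alpha,L,K,n$ alone, independently of $\mu$ and $t$. The same is therefore true of $\|D_\theta^2f(x_i)\|$. After decreasing $\mu_0$, we have $\|D^2\ell-G\|\leq1$ along the whole trajectory, and (iii) follows from \eqref{eq:gn}.
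\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
As $D,\Lambda\geq1$, we may assume that $p,r\geq0$. Apply Theorem \ref{thm:main} with $\mu=\mu_0$ and $n=\max(2,\lceil(1-2/L)\log_2K\rceil)$, so that $K^{1-2/L}\leq2^n\leq4K^{1-2/L}$. Then $D=O(\log K)$ as $K\to\infty$, and $\Lambda(t)\leq CLK^{2/L}$ for all $t$. At some finite time $t_1$, the difference quotient of $f$ over a steep pair exceeds $K/2$, and $J_\rms>K^{2/L}/8$. For $K$ large, this violates each of the proposed bounds strictly.

Up to time $t_1$ the trajectory is a compact subset of the open set of regular parameters, on which $\ell$ is smooth. The difference quotient, $J_\rms$ and $\Lambda(t_1)$ therefore depend continuously on the initialisation, and the violation persists in a neighbourhood of $\theta(0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Take $a=1$, $w^{L-1}=4K/\gamma$ and $v=\nu$. This triple is admissible, and $r_v=r_w=0$. Hence $\ell=0$ and $\lambda=\lambda_\GN\leq18+54(B+16Lq^2K^2)$ by Lemma \ref{lem:family}. Here $B\leq\frac43$ and $Lq^2K^2\leq\frac{16}9$.
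\end{proof}

\section{On the first layer as a mediating factor}\label{app:mediating}

Theorem \ref{thm:bound} uses the homogeneity of $\sigma$ to control the first layer. With a saturating activation, gradient flow itself can place all of the Jacobian's growth in that layer, and no bound of the Jacobian by the sharpness survives.

\begin{proposition}
Let $0<\epsilon\leq\frac1{20}$. Train $f(x)=a\tanh(wx+b)+c$ by gradient flow on the square loss, with data $\pm(1,1)$ and $\pm(\epsilon,\frac14)$, from $(a,w,b,c)=(1,3,0,0)$. Then the loss tends to zero and the sharpness stays below an absolute constant, while $J_{\max}$ goes from at most $3$ to at least $1/(8\epsilon)$.
\end{proposition}

\begin{proof}
When $b=c=0$, the residual is odd in $x$ and $\partial_bf,\partial_cf$ are even, so $b=c=0$ for all time. Put $r_1=a\tanh w-1$ and $r_2=a\tanh\epsilon w-\frac14$. Then $\ell=\frac14(r_1^2+r_2^2)$, and after rescaling time,
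\[
\dot a=-r_1\tanh w-r_2\tanh\epsilon w,\qquad\dot w=-ar_1\operatorname{sech}^2w-a\epsilon r_2\operatorname{sech}^2\epsilon w .
\]
Since $\ell$ decreases, $|r_1|,|r_2|\leq0.26$ throughout. In particular $a\tanh w\geq0.74$, so $a$ and $w$ stay positive. The ratio $Q=\tanh\epsilon w/\tanh w=(\frac14+r_2)/(1+r_1)$ is below $0.7$. Hence $\tanh\epsilon w<0.7$ and $w<1/\epsilon$.

Let $H(w)=\epsilon\sinh2w-\sinh2\epsilon w$, which is positive by convexity. The function $\Phi=\sinh^2w-a^2$ satisfies
\[
\dot\Phi=-a\,r_2\operatorname{sech}^2(\epsilon w)\,H(w).
\]
If $w\leq3$, then $Q\leq3\epsilon/\tanh3<0.16$, so $r_2=(1+r_1)Q-\frac14<0$ and $\Phi$ increases. Whenever $w=3$, we have $a<1.3$ and $\Phi>98$. It follows that $w>2$ at all times, and so $0.74\leq a\leq2$.

The trajectory thus stays in a compact set on which
\[
\det\frac{\partial(r_1,r_2)}{\partial(a,w)}=\frac a2\operatorname{sech}^2(w)\operatorname{sech}^2(\epsilon w)\,H(w)>0 .
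\]
On this set $\|\nabla\ell\|^2$ is comparable to $\ell$, so the flow converges to a point of zero loss. For $|a|\leq2$ and $|x|\leq1$, the first and second parameter derivatives of $f$ are bounded by absolute constants. So are the residuals, and hence so is the sharpness. Initially $|Jf|\leq3$. In the limit, $a\epsilon w\geq a\tanh\epsilon w=\frac14$, which gives $Jf(\epsilon)=aw\operatorname{sech}^2\epsilon w\geq0.51/(4\epsilon)>1/(8\epsilon)$.
\end{proof}

\end{document}
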